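# The Gaussian Kernel Quantile Regression Path Has Superlinear Length for Uniform Inputs on a Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution of kernel quantile regression is piecewise linear in the quantile level, and the cost of following it is governed by the number $L$ of events on the path. Takeuchi, Nomura and Kanamori conjectured that $L=O(n)$ for $n$ observations. We disprove this for the Gaussian kernel with any fixed bandwidth and regularization parameter. If the inputs are uniform on a circle and the outputs are independent uniform variables, then $L$ has exact order
$$n\,(\log n)^{1/4}(\log\log n)^{-1/2},$$
both in expectation and in probability. For the same inputs, the same order holds on compact ranges of levels when the outputs are a trigonometric polynomial plus independent noise with a bounded, smooth, positive density. The proof relates the frequency of events to the weights of a random quadrature rule. The exponents come from the characteristic polynomial of a random unitary matrix.

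## 1 Introduction

A conditional distribution can be estimated by fitting all of its quantiles. Takeuchi et al. (2009) showed that kernel quantile regression (KQR) can be solved at every level $\tau\in(0,1)$ by following one piecewise-linear path. The path bends at *events*, where a training point enters or leaves the set of interpolated points, called the *elbow*. Their estimate of the running time rests on the conjecture that the number $L$ of events is $O(n)$. On three real data sets, all fitted with the Gaussian kernel, they found $L/n$ between 2.3 and 2.8. Hastie et al. (2004) and Bach et al. (2006) report similar behavior for other paths.

Specially constructed data give exponentially long regularization paths for the support vector machine (Gärtner et al., 2012) and the lasso (Mairal and Yu, 2012). For linear quantile regression with random errors and a fixed number of covariates, Portnoy (1991) proved an upper bound $O_p(n\log n)$. These results do not decide the conjecture in the form that the experiments suggest, with a fixed kernel and a sample from a fixed, regular distribution.

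In this paper we show that this form is false, and we determine the true order for inputs that are uniform on a circle. Put
$$\rho(t)=\frac{(\log t)^{1/4}}{(\log\log t)^{1/2}}\quad(t\ge16),\qquad \rho(t)=1\quad(0<t<16).$$
For independent uniform outputs and a regularization parameter $\lambda$ bounded away from zero, we prove that $EL\asymp n\rho(n/\lambda)$. The failure of the conjecture would be hard to detect by experiment, because $\rho(t)$ stays between 1.16 and 1.23 for $10^2\le t\le10^9$.

We count events by summing over candidate elbows, as in the finite-sample density of Koenker and Bassett (1978) and in Borgwardt's (1987) analysis of the simplex method. The sum leads to a determinantal quadrature rule of the type introduced by Ermakov and Zolotukhin (1960). We estimate its weights using results of Fahs (2021), Najnudel et al. (2023) and Soundararajan and Zaman (2022), together with a second-moment argument adapted from Webb (2015).

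Section 2 sets up the model and the optimality conditions. Section 3 reduces the count of events to the quadrature problem. Section 4 states the main theorems, and section 5 concludes. Proofs are collected in appendix A.

## 2 Kernel Quantile Regression on the Circle

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over $\mathbb T$ are taken with respect to the uniform probability measure. The training data are
$$\boldsymbol x_j=(\cos\theta_j,\sin\theta_j),\qquad y_j=\mu(\theta_j)+\varepsilon_j,\qquad j=1,\dots,n.$$
The $\theta_j$ are uniform on $\mathbb T$, the $\varepsilon_j$ have a bounded density $g$ with distribution function $F$, and all these variables are independent. The function $\mu$ is a trigonometric polynomial, whose mean we absorb into the noise. We write $P_n$ for the empirical measure of the $\theta_j$.

Fix a bandwidth $\gamma>0$ and put $s=\gamma^{-2}$. The Gaussian kernel $\exp(-\|\boldsymbol x-\boldsymbol x'\|^2/2\gamma^2)$ equals $K(\theta-\theta')$, where
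$$K(\theta)=e^{s\cos\theta-s}=\sum_{k\in\mathbb Z}\kappa_ke^{\mathrm ik\theta},\qquad \kappa_k=e^{-s}I_{|k|}(s).$$
The power series of the Bessel function $I_k$ gives
$$e^{-s}\frac{(s/2)^k}{k!}\le\kappa_k\le\frac{(s/2)^k}{k!},\qquad \frac{\kappa_{k+1}}{\kappa_k}\le\frac{s}{2k+2}\qquad(k\ge0).\tag{1}$$

KQR minimizes the sum of the quantile losses plus $\lambda/2$ times the squared kernel norm, with an unpenalized intercept. Throughout, $\lambda\ge\lambda_0$ for a constant $\lambda_0>0$, and $\lambda$ may depend on $n$ only if $\mu=0$.

Let $f$ be the fitted function minus $\mu$, and let $a_j=\tau-\alpha_{\tau j}\in[0,1]$, where $\alpha_{\tau j}$ is the dual variable. The optimality conditions (Takeuchi et al., 2009, section 2) become
$$f=b+\frac1\lambda K*\nu,\qquad \nu=\sum_j(\tau-a_j)\delta_{\theta_j}-\omega,\qquad \tau=\frac1n\sum_ja_j,\tag{2}$$
$$\varepsilon_j<f(\theta_j)\Rightarrow a_j=1,\qquad \varepsilon_j>f(\theta_j)\Rightarrow a_j=0.\tag{3}$$
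Here $\omega$ is the signed measure with $K*\omega=\lambda\mu$. It has total mass zero and does not depend on $n$.

The *path* is the polygonal curve of all $(a,b)\in[0,1]^n\times\mathbb R$ satisfying (2) and (3), ordered by $\tau$ and then by $b$. The elbow is $\{j:\varepsilon_j=f(\theta_j)\}$. An *event* is a point of the path at which some elbow index $i$ has $a_i\in\{0,1\}$. We write $L$ for the number of events and $L[\tau',\tau'']$ for the number with level in $[\tau',\tau'']$. Different conventions at $\tau=0,1$ change $L$ by at most two.

## 3 Events of the KQR Path

### 3.1 Speed of the path between two events

Consider distinct nodes $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$. For a set $S$ of $m$ integers containing $0$, put
$$\Delta_S(\boldsymbol\theta)=\det(e^{\mathrm ik\theta_j})_{j\le m,\,k\in S},\qquad \kappa_S=\prod_{k\in S\setminus\{0\}}\kappa_k.$$
Let $\boldsymbol\theta^{i\to x}$ be $\boldsymbol\theta$ with $\theta_i$ replaced by $x$. Summing over all such $S$, define
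$$Q=\sum_S\kappa_S|\Delta_S(\boldsymbol\theta)|^2,\qquad \ell_i(x)=\frac1Q\sum_S\kappa_S\overline{\Delta_S(\boldsymbol\theta)}\,\Delta_S(\boldsymbol\theta^{i\to x}).\tag{4}$$
The Vandermonde terms show that $Q>0$. Pairing $S$ with $-S$ shows that $\ell_i$ is real.

**Lemma 1.** *Fix distinct inputs, and fix $a_j$ for $j>m$.*

1. *The affine map $(a_1,\dots,a_m,b)\mapsto(\tau,f(\theta_1),\dots,f(\theta_m))$ has absolute Jacobian $\lambda^{1-m}Q/n$.*
2. *If $a_i$ is also fixed for one $i\le m$, the map from the other $m$ variables to $(f(\theta_1),\dots,f(\theta_m))$ has absolute Jacobian $\lambda^{1-m}Q\,|P_n\ell_i|$.*
3. *On a segment with elbow $\{1,\dots,m\}$ we have $da_i/d\tau=nP_n\ell_i$.*

*Almost surely there are finitely many events, and at each of them exactly one index enters or leaves the elbow.*

See A.1 for the proof. The dual variables thus move at speeds given by the weights of a quadrature rule whose nodes are the elbow points.

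### 3.2 A reference law for the elbow

For $t>0$, form a random set $S\ni0$ by including each $k\ne0$ independently with probability $p_k=t\kappa_k/(1+t\kappa_k)$. Given $S$, put $m=|S|$ and draw $\boldsymbol\theta\in\mathbb T^m$ with density $|\Delta_S|^2/m!$. We write $E_t$ for expectation under this law. The marginal density of $\boldsymbol\theta$ on $\bigcup_m\mathbb T^m$ is
$$\frac{t^{m-1}Q}{m!\,Z(t)},\qquad Z(t)=\prod_{k\ne0}(1+t\kappa_k).\tag{5}$$
Laws of this kind are studied by Belhadji et al. (2020) and Barthelmé et al. (2020). Define
$$w_i=\int\ell_i,\qquad W=\sum_i|w_i|,\qquad \Lambda(t)=E_tW.$$

Let $\ell_i^S(x)=\Delta_S(\boldsymbol\theta^{i\to x})/\Delta_S(\boldsymbol\theta)$ be the Lagrange function with frequencies in $S$. Its Fourier coefficient at $k\in S$ is a minor of order $m-1$ divided by $\Delta_S$, up to sign. Given $S$, this coefficient therefore has second moment $(m-1)!/m!=1/m$. Together with (4), this gives
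$$\ell_i=E_t[\ell_i^S\mid\boldsymbol\theta],\qquad E_t\Big[\sum_i|\widehat{\ell_i^S}(k)|\ \Big|\ S\Big]\le|S|^{1/2}\,1\{k\in S\}.\tag{6}$$
Interpolation reproduces constants, so $\sum_iw_i=1$ and $W\ge1$. The next lemma shows that the negative weights make $W$ diverge.

**Lemma 2.** *We have $\Lambda(t)\asymp\rho(t)$ for $t>0$. Moreover, $W/\rho(t)$ is bounded away from zero in probability as $t\to\infty$.*

See A.2 for the proof.

### 3.3 How to count events

Put $D=\lceil\log n\rceil$, $R=\lceil\log^3n\rceil$ and $\eta=n^{-0.1}$. Consider the points of the path with at most $R$ elbow indices and exactly $N$ observations strictly below the fit. Let $L_N$ be the number of events among them. Let $\mathcal T_N$ be the set of their levels, and let $T_N$ be its expected Lebesgue measure. On $\mathcal T_N$ we have $N\le n\tau\le N+R$.

Fix constants $c_0,C_0>0$ and write $q=F^{-1}(N/n)$. We call $N$ *admissible* if $n^{0.4}\le N\le n/2$ and if $g$ is at least $c_0$ and is $C_0$-Lipschitz within distance $2\eta N/n$ of $q$.

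**Lemma 3.** *The following hold as $n\to\infty$. Parts 2 and 3 are uniform over admissible $N$, with $t=ng(q)/\lambda$.*

1. *The expected number of events with more than $R$ elbow indices is $o(1)$. So is the expected measure of the levels with such an elbow.*
2. *$EL_N=(2+o(1))\,n\Lambda(t)\,T_N+O(n^{-2})$.*
3. *Uniformly for $0<r\le1$, the expected measure of the $\tau\in\mathcal T_N$ with no event in $(\tau,\tau+r/n]$ is at most $(E_te^{-rW}+o(1))\,T_N+O(n^{-2})$.*

See A.3 for the proof. A candidate elbow is optimal only if all other observations fall on the correct sides of the fit. We do not evaluate the probability of this. Instead we move the other inputs slightly to show that, apart from explicit factors, it is asymptotically the same for all candidates. It then cancels from the ratio of $EL_N$ to $T_N$.

### 3.4 The ends of the path

Lemma 3 does not cover the most extreme levels. For uniform outputs their contribution is negligible.

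**Lemma 4.** *If $\mu=0$ and the noise is uniform on $[0,1]$, then $\sum_{N<n^{0.4}}EL_N=O(n^{0.9})$.*

See A.4 for the proof.

## 4 Length of the KQR Path

### 4.1 Compact ranges of levels

**Theorem 1.** *In the model of section 2, suppose either that $\lambda$ is fixed, or that $\mu=0$ and $\lambda_0\le\lambda=o(n)$. Let $0<\tau'<\tau''<1$, and let $g$ be positive and Lipschitz on an open interval containing $F^{-1}(\tau')$ and $F^{-1}(\tau'')$. Then*
$$EL[\tau',\tau'']\asymp n\rho(n/\lambda).$$
*Moreover, for every $\delta>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}P\big\{L[\tau',\tau'']\ge c\,n\rho(n/\lambda)\big\}\ge1-\delta.$$
*In particular, $L/n\to\infty$ in probability.*

See A.5 for the proof. The condition on $g$ holds for normal noise and for all eight normal mixtures used by Takeuchi et al. (2009).

The theorem also measures quantile crossing. Without crossing, each observation would enter and leave the elbow once, giving $L=2n$. Under the conditions of Theorem 1, the number of times the fit meets a training point, averaged over the points, diverges.

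### 4.2 The entire path

**Theorem 2.** *In the model of section 2, let $\mu=0$ and let the noise be uniform on $[0,1]$. For any sequence $\lambda\ge\lambda_0$,*
$$EL=(2+o(1))\,n\Lambda(n/\lambda)\asymp n\rho(n/\lambda).$$
*Hence $EL=O(n)$ if and only if $n/\lambda$ is bounded. For fixed $\lambda$, the ratio of $L$ to $n(\log n)^{1/4}(\log\log n)^{-1/2}$ is bounded away from zero and infinity in probability.*

See A.6 for the proof. The consistency analysis of Takeuchi et al. (2009, section 4.2) assumes $\lambda/n\to0$. In this example, and for $\lambda\ge\lambda_0$, that assumption is equivalent to $EL/n\to\infty$.

## 5 Conclusions

For the Gaussian kernel and uniform inputs on a circle, the length of the KQR path is governed by the absolute sum of the weights of a random quadrature rule. With high probability the rule has $m\asymp\log t/\log\log t$ nodes, and the sum has order $m^{1/4}(\log m)^{-1/4}$. This rules out a general linear bound, even for independent observations from a fixed distribution.

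The proof uses a fixed bandwidth and the Fourier structure of the circle. We have not determined the order for inputs on an interval or on a domain of higher dimension. For noise other than uniform, or for nonzero $\mu$, our upper bound excludes levels near 0 and 1.

## A Proofs

### A.1 Proof of Lemma 1

Write $K_x=K(\cdot-x)$. By (2),
$$\partial_bf=1,\qquad \partial_{a_k}f=\lambda^{-1}(K*P_n-K_{\theta_k}),\qquad\partial_{a_k}\tau=1/n.$$
Let $\mathcal D_i(x)$ be the determinant whose columns are the values at $\theta_1,\dots,\theta_m$ of the functions $K_x-K_{\theta_k}$ $(k\le m,\ k\ne i)$ and $1$. Insert
$$(K_x-K_{\theta_k})(\theta)=\sum_{l\ne0}\kappa_le^{\mathrm il\theta}(e^{-\mathrm ilx}-e^{-\mathrm il\theta_k})$$
and apply the Cauchy–Binet formula. This gives $\mathcal D_i=\pm Q\ell_i$, with a sign independent of $x$.

The determinant is affine in the vector $K_x$, so replacing $K_x$ by $K*P_n$ turns it into $P_n\mathcal D_i$. This proves part 2. In the matrix of part 1, subtract the $a_i$-column from the other $a$-columns and expand along the $\tau$-row. The result is $\pm\lambda^{1-m}\mathcal D_i(\theta_i)/n$, and $\ell_i(\theta_i)=1$. This proves part 1. Cramer's rule then gives $da_i/d\tau=nP_n\mathcal D_i/\mathcal D_i(\theta_i)$, which is part 3.

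Given the inputs, there are finitely many ways to choose an elbow and to fix some of the $a_j$ at $0$ or $1$. Each choice defines an affine map from the free variables to the fitted values on the elbow. Almost surely the noise avoids the range of every such map that is not surjective. Hence at each event exactly one elbow index $i$ has $a_i\in\{0,1\}$, and the map in part 2 is invertible. In particular there are finitely many events.

Two lines pass through an event. On the first the whole elbow stays interpolated and $a_i$ varies. On the second $a_i$ is fixed, the other elbow points stay interpolated, and $f(\theta_i)$ varies. Exactly one half of each line is locally feasible, so $i$ enters or leaves the elbow. Conversely, by continuity every change of the elbow is an event. □

### A.2 Proof of Lemma 2

If $S$ is an interval of integers, the nodes are the eigenangles of a Haar unitary matrix. Write $E^{(d)}$ for expectation over $d$ such angles, and put
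$$\chi(x)=\prod_{j\le d}(1-e^{\mathrm i(x-\theta_j)})=\sum_{k=0}^dc_ke^{\mathrm ikx},\qquad c_*=|c_{\lfloor d/2\rfloor}|=|c_{\lceil d/2\rceil}|.$$
Let $A_d=G(3/2)^2d^{1/4}$, where $G$ is the Barnes function. We use the following known results as $d\to\infty$.

**(F1)** (Claeys and Krasovsky, 2015; Fahs, 2021, Theorem 1.1 and Corollary 2.1.)
$$E^{(d)}\|\chi\|_1^2\sim A_d^2\int|1-e^{\mathrm ix}|^{-1/2}dx,\qquad E^{(d)}\|\chi\|_1^3=O(d^{3/4}),$$
$$E^{(d)}|\chi(x)\chi(x')|\le Cd^{1/2}|e^{\mathrm ix}-e^{\mathrm ix'}|^{-1/2}.$$

**(F2)** (Szegő's theorem and Widom, 1973; see Webb, 2015, Theorems 12, 13 and 15.) For a real trigonometric polynomial $V$ of mean zero, with $\sigma_V=\sum_{l\ge1}l|\hat V(l)|^2$,
$$E^{(d)}e^{\sum_jV(\theta_j)}\le e^{\sigma_V},\qquad E^{(d)}\big[|\chi(x)|e^{\sum_jV(\theta_j)}\big]\sim A_de^{\sigma_V-V(x)/2}.$$

**(F3)** (Diaconis and Shahshahani, 1994; Kahane, 1985; see Webb, 2015, section 2.) Put
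$$V_k(x)=\sum_{l=1}^k\frac{\cos lx}{l},\qquad Y_k=\int\exp\Big\{\sum_jV_k(\theta_j-x)-\frac{V_k(0)}4\Big\}dx.$$
As $d\to\infty$ and then $k\to\infty$, $Y_k$ converges in law to the total mass of a subcritical Gaussian multiplicative chaos, which is almost surely positive.

**(F4)** The variable $(\log d)^{1/4}c_*$ is bounded away from zero in probability (Najnudel et al., 2023, Theorem 1.2), and it is bounded in $L^{3/2}$.

The moment bound in (F4) is obtained by the conditional expectation argument of Najnudel et al. In the model of Killip and Nenciu (2004), $\chi=\Phi^*_{d-1}-e^{\mathrm i\vartheta}z\Phi_{d-1}$ with $z=e^{\mathrm ix}$ and $\vartheta$ real, where $\Phi_{d-1}$ is the conjugate reversal of $\Phi^*_{d-1}$. The polynomials $\Phi_d^*$ form a martingale. Their coefficients converge in every $L^p$ to the coefficients $c_k^\infty$ of $\exp\sum_lN_lz^l/\sqrt l$, where the $N_l$ are independent standard complex normals (Chhaibi and Najnudel, 2019, Proposition 3.1). Jensen's inequality gives $\|c_k\|_{L^{3/2}}\le\|c_k^\infty\|_{L^{3/2}}+\|c_{d-k}^\infty\|_{L^{3/2}}$. Finally, $\|c_k^\infty\|_{L^{3/2}}\asymp(\log k)^{-1/4}$ by Soundararajan and Zaman (2022, Theorem 2.1).

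For bounded $t$, (6) gives $1\le\Lambda(t)\le E_t|S|^{1/2}=O(1)$. We therefore let $t\to\infty$. Put $w_i^S=\int\ell_i^S$ and $W^S=\sum_i|w_i^S|$.

*Step 1: the frequency set.* Let $M$ be the largest integer with $t\kappa_M\ge1$. By (1), $M\sim\log t/\log\log t$. Since $1-p_k\le\kappa_M/\kappa_k$ and $p_k\le\kappa_k/\kappa_{M+1}$, (1) also gives
$$\sum_{1\le k<M}(1-p_k)+\sum_{k>M+1}p_k=O(1/M),\qquad (1-p_M)p_{M+1}\le\frac{\kappa_{M+1}}{\kappa_M}=O(1/M).$$
Call $S$ *balanced* if $S=\{-h,\dots,h'\}$ with $h,h'\in[M-1,M+1]$ and $|h-h'|\le1$. The last display shows that $S$ is unbalanced with probability $O(1/M)$, and that $E_t|S|=O(M)$. By (6) and the Cauchy–Schwarz inequality,
$$E_t[W^S;\ S\text{ unbalanced}]=O(1).\tag{7}$$
In steps 2–4 we condition on a balanced $S$ and put $d=h+h'$. Then $d^{1/4}(\log d)^{-1/4}\asymp\rho(t)$.

*Step 2: the upper bound.* Let $\chi_i$ be the polynomial $\chi$ formed from the $d$ nodes other than $\theta_i$. Then
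$$\ell_i^S(x)=\frac{e^{-\mathrm ihx}\chi_i(x)}{e^{-\mathrm ih\theta_i}\chi_i(\theta_i)},\qquad w_i^S=\frac{c_h(\chi_i)}{e^{-\mathrm ih\theta_i}\chi_i(\theta_i)}.\tag{8}$$
Factoring the Vandermonde determinant gives, for any function $\Psi\ge0$,
$$E^{(d+1)}\sum_i\Psi(\chi_i,\theta_i)=E^{(d)}\int\Psi(\chi,x)|\chi(x)|^2dx.\tag{9}$$
Thus $E^{(d+1)}W^S=E^{(d)}[c_*\|\chi\|_1]$. This is $O(\rho(t))$ by Hölder's inequality, (F1) and (F4). With (6) and (7), it follows that $\Lambda(t)=O(\rho(t))$.

*Step 3: the denominators.* Put $U=\sum_i|\chi_i(\theta_i)|^{-1}$. We show that $U/A_d$ is bounded away from zero in probability.

By (9), the diagonal terms of $U^2$ have total mean 1. For an off-diagonal term, call the two nodes $x,x'$, and form $\chi$ from the remaining $d-1$ nodes. The density contains the factor $|\chi(x)\chi(x')|^2|e^{\mathrm ix}-e^{\mathrm ix'}|^2$, and the denominator is $|\chi(x)\chi(x')|\,|e^{\mathrm ix}-e^{\mathrm ix'}|^2$. Hence
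$$E^{(d+1)}U^2=1+E^{(d-1)}\|\chi\|_1^2.$$
Form $Y_k$ from all $d+1$ nodes, and note that $\sigma_{V_k}=V_k(0)/4$. By (F2), (9) and Fatou's lemma,
$$E^{(d+1)}Y_k^2\le\int e^{V_k/2},\qquad \liminf_d\frac{E^{(d+1)}[UY_k]}{A_d}\ge\int e^{V_k/2}.$$
In the second formula, the removed node contributes $e^{V_k}$ and (F2) contributes $e^{-V_k/2}$. With (F1) we obtain
$$\limsup_dE^{(d+1)}(U/A_d-Y_k)^2\le\int|1-e^{\mathrm ix}|^{-1/2}dx-\int e^{V_k/2}.$$
Since $V_k(x)\to-\log|1-e^{\mathrm ix}|$, Fatou's lemma shows that the right side tends to zero as $k\to\infty$. The claim now follows from (F3).

*Step 4: the numerators.* The function $e^{-\mathrm idx/2}\chi_i(x)$ is a constant multiple of a real function. So (8) gives
$$|\operatorname{Re}w_i^S|=\frac{\xi_i\,c_*(\chi_i)}{|\chi_i(\theta_i)|}.$$
Here $\xi_i=1$ for even $d$. For odd $d$, $\xi_i=|\cos(\theta_i/2+\vartheta_i)|$, where $\vartheta_i$ depends only on $\chi_i$.

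Fix a small $\delta>0$. By (9) and (F1), the terms of $U$ with $c_*(\chi_i)<\delta(\log d)^{-1/4}$ have total mean at most
$$Cd^{1/4}\,P\{c_*<\delta(\log d)^{-1/4}\}^{1/2}.$$
The condition $\xi_i<\delta$ confines $\theta_i$ to an arc of length $O(\delta)$ determined by $\chi_i$. Every such arc lies in one of $O(1/\delta)$ fixed arcs $J$ of length $O(\delta)$. By (9) and (F1), the corresponding terms of $U$ have total mean at most
$$\Big\{\sum_JE^{(d)}\Big(\int_J|\chi|\Big)^2\Big\}^{1/2}\le Cd^{1/4}\delta^{1/4}.$$
By (F4), both means are arbitrarily small multiples of $A_d$ when $\delta$ is small. By step 3 and Markov's inequality, the remaining terms then sum to at least $U/2$ with probability arbitrarily close to one. Hence $W^\circ=\sum_i|\operatorname{Re}w_i^S|$, divided by $\rho(t)$, is bounded away from zero in probability.

*Step 5: averaging over $S$.* The only balanced sets of a given size are some $S$ and $-S$, and their weights are complex conjugates. So $\operatorname{Re}w_i^S$ is determined by $\boldsymbol\theta$ whenever $S$ is balanced. Set $W^\circ=0$ if there is no balanced set of size $m$. Since $w_i$ is real, (6) gives
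$$W\ge P(S\text{ balanced}\mid\boldsymbol\theta)\,W^\circ-E_t[W^S;\ S\text{ unbalanced}\mid\boldsymbol\theta].$$
The conditional probability tends to one in probability, and the last term is $O_p(1)$ by (7). This proves the lower bound in probability, and hence in expectation. □

### A.3 Proof of Lemma 3

In this subsection $n$ is large, $\lesssim$ hides a constant times a power of $\log n$, and $\|v\|$ is the total variation of a measure $v$. If $f=b+\lambda^{-1}K*\nu$ with $\|\nu\|\le2n$, then by (1) its truncation $f_D$ to the frequencies $|k|\le D$ satisfies
$$\|f-f_D\|_\infty\le n^{-10}.\tag{10}$$

Let $B$ be a fixed set of at least $n-R$ indices, and put $\zeta=n^{-0.12}$. Call the data in $B$ *typical* if, for all arcs $J$ and all $x\in[n^{-0.7},1]$,
$$\big|\#\{j\in B:\theta_j\in J,\ F(\varepsilon_j)\le x\}-nx|J|\big|\le\zeta nx.\tag{11}$$
Bernstein's probability inequality and a union bound over a grid of mesh $n^{-2}$ show that this fails with probability at most $e^{-n^{0.05}}$.

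**Lemma 5.** *Let the data in $B$ be typical and let $N$ be admissible. Suppose that $a\in[0,1]^B$, that $\|v\|\le5R$, and that $\nu=\sum_B(N/n-a_j)\delta_{\theta_j}+v$ has total mass zero. If $f=b+\lambda^{-1}K*\nu$ satisfies (3) on $B$, then for $1\le k\le2D$,*
$$\|f-q\|_\infty\le\frac{\eta N}n,\qquad\Big|\sum_Ba_je^{\mathrm ik\theta_j}\Big|\le\eta N,\qquad\Big|\sum_Be^{\mathrm ik\theta_j}\Big|\le\eta n.\tag{12}$$

*Proof.* Put $u=f_D-q$, $H=\|u\|_\infty$, $a_j^\circ=1\{\varepsilon_j\le q\}$ and $\eta'=n^{-0.11}$. Suppose that $H\ge\eta'N/n$. Bernstein's polynomial inequality gives $\|u'\|_\infty\le DH$. Since $\int u\,d\nu=\lambda^{-1}\sum_{|k|\le D}\kappa_k|\hat\nu(k)|^2\ge0$,
$$\sum_B(a_j-a_j^\circ)u(\theta_j)\le\sum_B(N/n-a_j^\circ)u(\theta_j)+5RH\lesssim\zeta NH.$$
The last step uses (11) at $x=N/n$ and $x=1$, and integration by parts.

By (3) and (10), every term on the left is at least $-n^{-10}$. On some arc of length $1/D$, the function $u$ has constant sign and $|u|\ge H/2$. Consider the points in this arc whose $\varepsilon_j$ lies within $\eta'N/(4n)$ of $q$, on the side given by that sign. Each contributes at least $H/2$. By (11) and admissibility there are at least $c\eta'N/D$ of them. Since $\eta'/\zeta=n^{0.01}$, this is a contradiction.

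Hence $\|f-q\|_\infty\le2\eta'N/n$. By (3) and (11), $\sum_B|a_j-a_j^\circ|=O(\eta'N)$. The other two bounds in (12) now follow from (11) and integration by parts. □

We also need a uniqueness property.

**(U)** *Fix the data on a set of indices, and fix the terms of $\nu$ that come from outside this set. Among the 0–1 vectors $a$ on the set with $N$ ones, at most one satisfies (3) for some $b$ with no point of the set interpolated.*

Indeed, two different such vectors would give $\sum(a_j-a_j')(f-f')(\theta_j)>0$. But they have the same level, so this sum equals $-\lambda^{-1}\sum_{j,k}(a_j-a_j')(a_k-a_k')K(\theta_j-\theta_k)\le0$.

Now take $B=\{R+1,\dots,n\}$ and $n'=n-R$. Fix $B^-\subset B$ of admissible size $N$, and put $a_j=1\{j\in B^-\}$ on $B$. For a signed measure $v$ with $\|v\|\le2R$, define
$$\tau_v=\frac{N-v(\mathbb T)}{n'},\qquad \nu=\sum_B(\tau_v-a_j)\delta_{\theta_j}+v,\qquad f=b+\frac1\lambda K*\nu.$$
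Then $\nu$ has total mass zero. It has the form required in Lemma 5, because $n'|\tau_v-N/n|\le3R$. Put
$$\pi_j=F(f(\theta_j))\ \text{ if }a_j=1,\qquad\pi_j=1-F(f(\theta_j))\ \text{ if }a_j=0.$$
Let $\Omega_1(v)$ be the set of $(\boldsymbol\theta_B,b)$ satisfying (12), and define $\Omega_2(v)$ in the same way with $2\eta$ in place of $\eta$. Set
$$\mathcal M_l(v)=\binom{n'}N\int_{\Omega_l(v)}\prod_{j\in B}\pi_j\ d\boldsymbol\theta_B\,db,\qquad l=1,2.$$

**Lemma 6.** *Uniformly in $N$ and $v$, $\mathcal M_1(v)=(1+o(1))\mathcal M_1(0)+O(e^{-n^{0.05}})$.*

*Proof.* By exchangeability, the binomial coefficient can be replaced by a sum over all choices of $B^-$. The product of the $\pi_j$ is the probability that the noise is consistent with a given choice. By Lemma 5, consistency outside $\Omega_1(v)$ requires atypical data. By (U) at most one choice is consistent, and in $\Omega_2(v)$ the intercept ranges over an interval of length at most one. Therefore
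$$0\le\mathcal M_2(v)-\mathcal M_1(v)\le e^{-n^{0.05}}.$$
It remains to prove that $\mathcal M_1(v)\le(1+o(1))\mathcal M_2(v')$ for any two permitted measures $v,v'$.

Move the measure along $v_\sigma=(1-\sigma)v+\sigma v'$, $0\le\sigma\le1$. We keep $b$ fixed and move the inputs in $B^-$ so that $f_D$ does not change. Let
$$\phi(\theta)=\big(\sqrt2\,k^{-1}\cos k\theta,\ \sqrt2\,k^{-1}\sin k\theta\big)_{1\le k\le D},\qquad \mathbf A=\frac1N\sum_{B^-}\phi'(\theta_j)\phi'(\theta_j)^\top,$$
$$z=\frac1{1-\tau_{v_\sigma}}\Big\{\int\phi\,d(v'-v)-\frac{(v'-v)(\mathbb T)}{n'}\sum_B\phi(\theta_j)\Big\},$$
and use the flow
$$\frac{d\theta_j}{d\sigma}=\frac1N\phi'(\theta_j)^\top\mathbf A^{-1}z,\qquad j\in B^-.$$
While the last two bounds of (12) hold with $2\eta$, we have $\|\mathbf A-I\|\lesssim\eta$ and $|z|\lesssim1$, so every speed is $\lesssim1/N$. The sums in (12) therefore change by $\lesssim1=o(\eta N)$. Thus the flow started in $\Omega_1(v)$ exists up to $\sigma=1$, and it is injective. Along it,
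$$\frac d{d\sigma}\int\phi\,d\nu=(1-\tau_{v_\sigma})(z-\mathbf A\mathbf A^{-1}z)=0.$$
So $f_D$ is constant, and by (10) the flow ends in $\Omega_2(v')$.

The divergence of the vector field is
$$\Big(\frac1N\sum_{B^-}\phi''(\theta_j)\Big)^{\!\top}\mathbf A^{-1}z+\frac1N\sum_{B^-}\phi'(\theta_j)^\top\partial_{\theta_j}(\mathbf A^{-1}z).$$
In absolute value, the first term is $\lesssim\eta$ by (12), and the second is $\lesssim1/N$. By Liouville's formula the Jacobian of the flow is $1+o(1)$.

Finally, $\|f_D'\|_\infty\lesssim\eta N/n$. For $j\in B^-$, the factor $\pi_j$ is at least $N/(2n)$ and changes by $\lesssim\eta/n$. Every other $\pi_j$ is at least $1/4$ and changes by $O(n^{-10})$. The product therefore changes by a factor $1+o(1)$, and a change of variables proves the required inequality. □

*Counting formulas.* Consider any $N$ and $m\ge1$. Label the elbow $1,\dots,m$, and label the points below the fit last. For a function $\Psi$ of the inputs, and for given $\boldsymbol\theta\in\mathbb T^m$ and $(a_1,\dots,a_m)$, put
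$$\mathcal J_m(\Psi)=\frac{n!}{N!\,(n-m-N)!}\int\Psi\prod_{i\le m}g(f(\theta_i))\prod_{j>m}\pi_j\ d\theta_{m+1}\cdots d\theta_n\,db,$$
with $f$ given by (2). We change variables from $(\tau,\varepsilon_1,\dots,\varepsilon_m)$ using part 1 of Lemma 1, and from $(\varepsilon_1,\dots,\varepsilon_m)$ using part 2. This gives
$$T_N=\frac1n\sum_{m\le R}\frac{\lambda^{1-m}}{m!}\int_{\mathbb T^m}Q\int_{[0,1]^m}\mathcal J_m(1)\,da\,d\boldsymbol\theta,\tag{13}$$
$$EL_N=\sum_{m\le R}\frac{\lambda^{1-m}}{m!}\int_{\mathbb T^m}Q\sum_{i\le m}\int_{a_i\in\{0,1\}}\mathcal J_m(|P_n\ell_i|)\,da\,d\boldsymbol\theta.\tag{14}$$
The inner integral in (14) runs over two opposite faces of the cube, each of volume one. An empty elbow forces $n\tau$ to be an integer, so it contributes nothing to (13).

*Part 1.* The same formulas, summed over $m>R$, count the larger elbows. By (U) and $\int g(f(\theta_1))\,db=1$,
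$$\mathcal J_m(1)\le n^m\|g\|_\infty^{m-1}.$$
For any $t=O(n)$, (1) gives $Z(2t)\le e^{C\log^2n}$. Hence
$$\sum_{|S|>R}|S|^{3/2}t^{|S|-1}\kappa_S\le Z(2t)\sup_{m>R}m^{3/2}2^{1-m}\le e^{-c\log^3n}.\tag{15}$$
Bound $|P_n\ell_i|$ by $\sum_k|\hat\ell_i(k)|$, and use (5), (6) and (15) with $t=n\|g\|_\infty/\lambda$. Summing over $N$ proves part 1.

*Part 2.* Let $N$ be admissible and $m\le R$. Fix $\theta_1,\dots,\theta_R$ and $a_1,\dots,a_m$, and put $v=\sum_{j\le R}(\tau-a_j)\delta_{\theta_j}-\omega$. Then $\|v\|\le2R$ and $\tau_v=\tau$. Since $R\eta\to0$, on $\Omega_1(v)$ we have
$$\prod_{i\le m}g(f(\theta_i))\prod_{m<j\le R}\pi_j=(1+o(1))\,g(q)^m(1-N/n)^{R-m}.$$
The prefactor of $\mathcal J_m$ is $\binom{n'}Nn_m$, where
$$n_m=\frac{n!\,(n'-N)!}{n'!\,(n-m-N)!}\le n^R,\qquad\frac{n_{m+1}}{n_m}=(n-N)(1+O(R/n)).$$
By Lemma 5, (U) and $\int g(f(\theta_1))\,db=1$, the complement of $\Omega_1(v)$ contributes at most $n^R\|g\|_\infty^{m-1}e^{-n^{0.05}}$ to $\mathcal J_m(1)$. Lemma 6 therefore gives
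$$\mathcal J_m(1)=(1+o(1))\,C_N\,(ng(q))^{m-1}+O(e^{-n^{0.04}}),\tag{16}$$
where $C_N=n_1g(q)(1-N/n)^{R-1}\mathcal M_1(0)$ does not depend on $m$, $\boldsymbol\theta$ or $a$.

Put $\eta_k=2\eta$ for $|k|\le D$ and $\eta_k=1$ otherwise. On $\Omega_1(v)$,
$$|P_n\ell_i-w_i|\le\beta_i:=\sum_{k\ne0}\eta_k|\hat\ell_i(k)|.$$
By (6) and (1),
$$E_t\sum_i\beta_i\le(E_t|S|+1)^{1/2}\sum_{k\ne0}\eta_kp_k\lesssim\eta.\tag{17}$$

Insert (16) into (13) and (14). The additive errors are multiplied by at most a constant times $Z(1/\lambda)E_{1/\lambda}|S|^{3/2}$, which is $O(1)$. By (15), the restriction $m\le R$ can be removed from the main terms. Using (5), (17) and $\Lambda\ge1$, we obtain
$$T_N=(1+o(1))\frac{C_NZ(t)}n+O(e^{-n^{0.04}}),\qquad EL_N=(2+o(1))\,C_NZ(t)\Lambda(t)+O(e^{-n^{0.04}}).$$
Since $\Lambda(t)\lesssim1$, this proves part 2.

*Part 3.* If there is no event in $(\tau,\tau+r/n]$, Lemma 1 gives $a_i+rP_n\ell_i\in[0,1]$ for all $i\le m$. On $\Omega_1(v)$ this implies
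$$a_i+r\operatorname{sgn}(w_i)(|w_i|-\beta_i)_+\in[0,1]\qquad(i\le m).$$
This condition involves only the elbow variables. It defines a subset of $[0,1]^m$ of volume at most
$$\exp\Big\{-r\sum_i(|w_i|-\beta_i)_+\Big\}\le e^{-rW}+\sum_i\beta_i.$$
Restrict (13) to this subset, and apply (16) and (17) as in part 2. □

### A.4 Proof of Lemma 4

Take two points of the path for any data set, and denote their differences by $\delta$. By (3), $\sum_j\delta a_j\,\delta f(\theta_j)\ge0$. Since $\delta\nu$ has total mass zero,
$$n\,\delta\tau\,P_n\delta f\ge\int\delta f\,d(\delta\nu)=\lambda\|\delta f-\delta b\|_{\mathcal H}^2,$$
where $\|\cdot\|_{\mathcal H}$ is the kernel norm. Thus $P_nf$ is nondecreasing along the path. As $K(0)=1$, we also have
$$|\delta f(\theta)-P_n\delta f|\le2(n\,\delta\tau\,P_n\delta f/\lambda)^{1/2}.$$
Put $\tau_1=\lceil2n^{0.4}\rceil/n$. By the Cauchy–Schwarz inequality, on the part of the path with $\tau\le\tau_1$ and $0\le P_nf\le h$, the total variation of $f(\theta)$ for any fixed $\theta$ is at most
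$$\mathcal V(h)=h+2(n\tau_1h/\lambda)^{1/2}.$$

Every event to be counted has $\tau<\tau_1$. It also has $0\le P_nf\le1$, because the first and last events have the constant fits $\min y_j$ and $\max y_j$. Fix an index $i$. If the other $n-1$ observations are typical, apply Lemma 5 at level $\tau_1$ with $v=(\tau_1-a_i)\delta_{\theta_i}$. It shows that $P_nf\le2\tau_1$ up to that level. Put $h_i=2\tau_1$ in this case and $h_i=1$ otherwise. Then $h_i$ does not depend on $y_i$.

An event of index $i$ with $a_i=0$ also lies on the path obtained by replacing $y_i$ with $2$. One with $a_i=1$ lies on the path obtained by replacing $y_i$ with $-1$. Neither modified path depends on $y_i$, and $f(\theta_i)=y_i$ at the event. The expected number of times that a piecewise-linear function takes an independent uniform value is at most its total variation. Summing over $i$ gives the bound
$$2n\big\{\mathcal V(2\tau_1)+e^{-n^{0.05}}\mathcal V(1)\big\}=O(n^{0.9}).\qquad\square$$

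### A.5 Proof of Theorem 1

The reflection $y\mapsto-y$ exchanges the levels $\tau$ and $1-\tau$. After splitting the range at $1/2$, we may therefore assume $\tau''\le1/2$. For suitable $c_0,C_0$ and large $n$, every $N\in[n\tau'-R,n\tau'']$ is admissible, with $t\asymp n/\lambda\to\infty$. Since $N\le n\tau\le N+R$ on $\mathcal T_N$, part 1 of Lemma 3 gives
$$\sum_{N_1\le N\le N_2}T_N=\frac{N_2-N_1}n+o(1)\qquad(0\le N_1\le N_2\le n).\tag{18}$$
Summing part 2 of Lemma 3 and applying Lemma 2 proves the statement about the expectation.

Let $l=\tau''-\tau'$ and $r=C/\rho(n/\lambda)$. By Lemma 2 we can choose the constant $C$ so that, for large $n$, we have $r\le1$ and $E_te^{-rW}\le\delta/3$ for all these $N$. Let $X$ be the measure of the $\tau\in[\tau',\tau'']$ with no event in $(\tau,\tau+r/n]$. Parts 1 and 3 of Lemma 3 give $EX\le\delta l/3+o(1)$. Hence $X\le l/2$ with probability at least $1-\delta$ for large $n$.

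The remaining levels are covered by intervals of length $r/n$, one ending at each event of the range and one ending at $\tau''$. When $X\le l/2$, it follows that
$$L[\tau',\tau'']+1\ge\frac{nl}{2r}=\frac l{2C}\,n\rho(n/\lambda).\qquad\square$$

### A.6 Proof of Theorem 2

Every $N\in[n^{0.4},n/2]$ is admissible, and $t=n/\lambda$. By Lemmas 3 and 4 and (18), both $\sum_{N\le n/2}EL_N$ and $\sum_{N<n/2-R}EL_N$ equal $(1+o(1))n\Lambda(t)$.

Consider an event with at most $R$ elbow indices. If $N>n/2$, then fewer than $n/2$ points lie above the fit. If fewer than $n/2-R$ points lie above the fit, then $N>n/2$. By the symmetry $y\mapsto1-y$, the sum $\sum_{N>n/2}EL_N$ therefore lies between the two sums above. Part 1 of Lemma 3 now gives $EL=(2+o(1))n\Lambda(t)$.

The remaining statements follow from Lemma 2, Markov's inequality and Theorem 1. □

## References

Theorem numbers refer to the arXiv versions where these are listed.

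F. R. Bach, D. Heckerman, and E. Horvitz. Considering cost asymmetry in learning classifiers. *Journal of Machine Learning Research*, 7, 2006.

S. Barthelmé, N. Tremblay, K. Usevich, and P.-O. Amblard. Determinantal point processes in the flat limit: extended L-ensembles, partial-projection DPPs and universality classes. arXiv:2007.04117, 2020.

A. Belhadji, R. Bardenet, and P. Chainais. Kernel interpolation with continuous volume sampling. In *International Conference on Machine Learning*, 2020.

K. H. Borgwardt. *The Simplex Method: A Probabilistic Analysis*. Springer, 1987.

R. Chhaibi and J. Najnudel. On the circle, Gaussian multiplicative chaos and beta ensembles match exactly. arXiv:1904.00578, 2019.

T. Claeys and I. Krasovsky. Toeplitz determinants with merging singularities. *Duke Mathematical Journal*, 164, 2015.

P. Diaconis and M. Shahshahani. On the eigenvalues of random matrices. *Journal of Applied Probability*, 31A, 1994.

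S. M. Ermakov and V. G. Zolotukhin. Polynomial approximations and the Monte-Carlo method. *Theory of Probability and its Applications*, 5, 1960.

B. Fahs. Uniform asymptotics of Toeplitz determinants with Fisher–Hartwig singularities. *Communications in Mathematical Physics*, 383, 2021. arXiv:1909.07362.

B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 2012.

T. Hastie, S. Rosset, R. Tibshirani, and J. Zhu. The entire regularization path for the support vector machine. *Journal of Machine Learning Research*, 5, 2004.

J.-P. Kahane. Sur le chaos multiplicatif. *Annales des sciences mathématiques du Québec*, 9, 1985.

R. Killip and I. Nenciu. Matrix models for circular ensembles. *International Mathematics Research Notices*, 2004.

R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46, 1978.

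J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. In *International Conference on Machine Learning*, 2012.

J. Najnudel, E. Paquette, and N. Simm. Secular coefficients and the holomorphic multiplicative chaos. *Annals of Probability*, 51, 2023. arXiv:2011.01823.

S. Portnoy. Asymptotic behavior of the number of regression quantile breakpoints. *SIAM Journal on Scientific and Statistical Computing*, 12:867–883, 1991.

K. Soundararajan and A. Zaman. A model problem for multiplicative chaos in number theory. *L'Enseignement Mathématique*, 68, 2022. arXiv:2108.07264.

I. Takeuchi, K. Nomura, and T. Kanamori. Nonparametric conditional density estimation using piecewise-linear solution path of kernel quantile regression. *Neural Computation*, 21, 2009. Cited from the manuscript of October 23, 2007.

C. Webb. The characteristic polynomial of a random unitary matrix and Gaussian multiplicative chaos: the $L^2$-phase. *Electronic Journal of Probability*, 20, 2015. arXiv:1410.0939.

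H. Widom. Toeplitz determinants with singular generating functions. *American Journal of Mathematics*, 95, 1973.
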